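# Without Lipschitz Local Hessians, Noisy Distributed Gradient Descent Takes $\tilde\Theta(\sqrt n)$ Iterations to Evade Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order guarantees for fixed step-size noisy distributed gradient descent (NDGD) assume that every local objective has a Lipschitz Hessian. We determine the cost of assuming this only for their sum, when the local objectives have Lipschitz gradients. For every connected network and every sufficiently small step-size $\alpha$, we split a smooth double well on $\mathbb R^n$ among the agents so that NDGD, started at the saddle point, makes no progress for $\exp(\Omega(\alpha^2n))$ iterations. This holds for isotropic Gaussian noise with any prescribed variance schedule, because the noise itself builds the trap. For large $n$, no such step-size and schedule escapes within $\sqrt n$ iterations in the worst case. Conversely, with a suitable step-size and constant variance, a random one of the first $\tilde{\mathcal O}(\sqrt n)$ iterates is approximately second-order stationary at every agent. For a fixed network, regularity constants, accuracy and confidence, the two bounds match up to logarithmic factors.

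## I. Introduction

A network of $m\ge2$ agents seeks a local minimizer of
$$f(\mathbf x)=\sum_{i=1}^m f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^n, \tag{1}$$
where agent $i$ can evaluate $\nabla f_i$ and talk to its neighbors. In distributed gradient descent (**DGD**) [1], agent $i$ keeps a copy $\hat{\mathbf x}_i$, averages it with the neighboring copies using a mixing matrix $\mathbf W$, and takes a local gradient step. With a fixed step-size $\alpha$, this is gradient descent on
$$Q_\alpha(\hat{\mathbf x})=F(\hat{\mathbf x})+\frac1{2\alpha}\hat{\mathbf x}^T(\mathbf I-\hat{\mathbf W})\hat{\mathbf x},\qquad F(\hat{\mathbf x})=\sum_i f_i(\hat{\mathbf x}_i),$$
where $\hat{\mathbf W}=\mathbf W\otimes\mathbf I_n$; see [2].

When $f$ is non-convex, saddle points can delay gradient descent for exponentially long [3]. Random perturbations remove this delay [4], at a cost that is only polylogarithmic in $n$ [5]. Over networks, saddle points are avoided through random initialization in [6], and through gradient noise in [7], [8]. Qin, Cantoni and Pu [9], [10] let every agent perturb its gradient independently. They call the method **NDGD**, and bound the distance from each agent to the local minimizers of $f$.

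These distributed results impose second-order smoothness on each $f_i$. In [9], this is Assumption 2.3, which asks for Lipschitz local Hessians. Yet saddle points are a feature of $f$ alone, and a sum can be much smoother than its terms. For centralized stochastic gradient descent the distinction is harmless. Lipschitz component gradients, light-tailed gradient noise and a Lipschitz Hessian of the sum still give polylogarithmic dependence on $n$ [5]. It is natural to ask whether the guarantee of [9] can be improved in the same way.

This paper shows that the assumption can be moved to the sum, but only at a price of $\sqrt n$, up to logarithmic factors. The main example traps **NDGD** at a strict saddle point whenever $\alpha\gg n^{-1/2}$, however the noise variance is scheduled. Noise in the stable directions separates two agents, and places each of them where its own objective is convex. A second example shows that constant variance $\sigma^2\ll\alpha$ fails in every dimension $n\ge2$. We then prove that **NDGD** succeeds when $\alpha\ll\sigma^2\ll1/(\alpha n)$, with logarithmic margins.

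### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The average of the agents' copies is $\bar{\mathbf x}$. We put $\mathbf s=(1,-1,0,\dots,0)^T\in\mathbb R^m$ and $\mathbf S=\operatorname{diag}(\mathbf s)$. The positive constants $c,C$ may change from line to line. They depend only on $\mathbf W$, except in Section IV-C, and never on $n$, $\alpha$ or the noise. A tilde hides powers of $\log n$.

## II. Problem Setup and Supporting Results

We first list the assumptions. We then construct the two functions from which the examples are assembled, and study three perturbations of the mixing matrix.

### A. Problem Setup

**Definition 2.1.** A point $\mathbf x$ is *$\epsilon$-second-order stationary* if $\|\nabla f(\mathbf x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\epsilon$.

**Assumption 2.1 (Network).** The matrix $\mathbf W$ is symmetric, doubly stochastic and strictly diagonally dominant, and its graph is connected.

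**Assumption 2.2 (Local objectives).** Each $f_i$ is coercive and has an $L$-Lipschitz gradient, and $\sum_i(f_i(\mathbf 0)-\min f_i)\le B$.

**Assumption 2.3 (Smooth sum).** The sum $f$ has a $\rho$-Lipschitz Hessian.

The network model is that of [9]. It implies that the eigenvalues of $\mathbf W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>0$.

### B. A Double Well and a Switch

Write $\mathbf x=(y,\mathbf z)\in\mathbb R\times\mathbb R^{n-1}$. Let $\theta$ be the convolution of $\max\{q-\frac18,0\}$ with a smooth even density that is positive exactly on $(-\frac1{16},\frac1{16})$. Define
$$g(\mathbf x)=\frac{\|\mathbf z\|^2-y^2}{2}+(1+\|\mathbf x\|^2)\,\theta\Big(\frac{y^2}{1+\|\mathbf x\|^2}\Big),\qquad \mathcal C=\{\mathbf x:|y|\le\|\mathbf x\|/4\}.$$
Both examples will have $f=mg$.

**Lemma 2.1.**

1. The function $g$ is smooth, its second and third derivatives are bounded uniformly in $n$, and $g\ge\frac38\|\mathbf x\|^2-\frac18$.
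2. Its stationary points are the saddle point $\mathbf 0$ and two minimizers $(\pm y_*,\mathbf 0)$ with positive definite Hessians. Here $y_*>1/\sqrt{15}$ does not depend on $n$.
3. Near every point of $\mathcal C\cup\{|y|\le\frac14\}$, we have $g=\frac12(\|\mathbf z\|^2-y^2)$.

*Proof:* Let $q=y^2/(1+\|\mathbf x\|^2)$. We have $\theta(q)=0$ for $q\le\frac1{16}$, $\theta(q)=q-\frac18$ for $q\ge\frac3{16}$, and $\theta''>0$ in between. This gives 3). The inequality $\theta(q)\ge q-\frac18$ gives the lower bound in 1).

The last term of $g$ is the restriction to $t=1$ of $(t^2+\|\mathbf x\|^2)\theta(y^2/(t^2+\|\mathbf x\|^2))$. This function is homogeneous of degree two, and the chain rule bounds its derivatives on the unit sphere uniformly in $n$. The rest of 1) follows by scaling.

For 2), differentiate:
$$\partial_yg=y\,[-1+2\theta+2(1-q)\theta'],\qquad \nabla_{\mathbf z}g=\mathbf z\,[1+2\theta-2q\theta'].$$
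As functions of $q$, the brackets have derivatives $2(1-q)\theta''$ and $-2q\theta''$. So the second stays in $[\frac34,1]$, while the first increases from $-1$ to $\frac34$ and has one simple zero $q_*>\frac1{16}$. This gives 2), with $y_*^2=q_*/(1-q_*)$. ∎

Consequently, every $\mathbf x\in\mathcal C$ satisfies
$$g(\mathbf x)\ge g(\mathbf 0),\qquad\lambda_{\min}(\nabla^2g(\mathbf x))=-1,\qquad\|\mathbf x-(\pm y_*,\mathbf 0)\|>\tfrac14. \tag{2}$$

Next, fix a smooth $\chi:\mathbb R\to[-1,1]$ with $\chi(t)=0$ for $|t|\le2m$ and $\chi(t)=\operatorname{sign}t$ for $|t|\ge3m$. For $\beta\ge0$, define the switch
$$\Phi_\beta(y,w)=m\,y^2\,\chi\big(w/\sqrt{y^2+\beta^2}\big),\qquad\Phi_0(0,w)=0.$$
It is convex in $y$ for large positive $w$, and concave in $y$ for large negative $w$.

**Lemma 2.2.** The gradient of $\Phi_\beta$ is $C$-Lipschitz, $\|\nabla\Phi_\beta\|\le C|y|$, and $|\Phi_\beta|\le w^2/8$. For $\beta>0$, the function is smooth with a $(C/\beta)$-Lipschitz Hessian. If $w\ne0$ and $|w|\ge3m\sqrt{y^2+\beta^2}$, then $\nabla\Phi_\beta=(2my\operatorname{sign}w,\,0)$.

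*Proof:* As a function of $(y,w,\beta)$, the switch is homogeneous of degree two and smooth away from the origin. This gives both Lipschitz bounds. The gradient vanishes at $y=0$, so its norm is at most $C|y|$. Where $\Phi_\beta\ne0$ we have $|y|\le|w|/(2m)$, so $|\Phi_\beta|\le w^2/(4m)$. The last claim follows from the definition of $\chi$. ∎

### C. Slow Modes of the Network

For $a>0$, let
$$\mathbf A_0=\mathbf W+\alpha\mathbf I-2\alpha m\mathbf S^2,\qquad\mathbf A_+=\mathbf W-\alpha\mathbf I+\tfrac\alpha8\mathbf S,\qquad\mathbf A_-=\mathbf W-\alpha\mathbf I-\alpha a\mathbf S.$$
The next lemma makes $\mathbf A_+$ and $\mathbf A_-$ contract at the same rate, while the first favors agent 1 and the second favors agent 2.

**Lemma 2.3.** Let Assumption 2.1 hold. There are constants $c_1,\kappa\in(0,1)$ and $C_1\ge1$ with the following property. For all small $\alpha$, some $a\in[\frac1{16},\frac14]$ gives
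$$\|\mathbf A_0\|\le1-\alpha\le\|\mathbf A_+\|=\|\mathbf A_-\|=:\lambda,$$
and, for all integers $t\ge0$,
$$\tfrac1{2m}\le\lambda^{-2t}(\mathbf A_\pm^{2t})_{ii}\le1\qquad(1\le i\le m), \tag{3}$$
$$s_i\,\lambda^{-2t}(\mathbf A_+^{2t}-\mathbf A_-^{2t})_{ii}\ge\alpha(c_1-C_1\kappa^t)\qquad(i=1,2). \tag{4}$$

*Proof:* Let $\mathbf v\perp\mathbf 1$ solve $\mathbf v=\mathbf W\mathbf v+\mathbf s$. If $v_i$ is maximal and $i\ne1$, then $v_i\le(\mathbf W\mathbf v)_i$, so all neighbors of $i$ are also maximal. By connectivity, $v_1=\max_iv_i>0$. Likewise $v_2<0$.

The top eigenvalue $\phi(\varepsilon)$ of $\mathbf W+\varepsilon\mathbf S$ is simple near $\varepsilon=0$. Hence it and its projector $\mathbf P(\varepsilon)$ are analytic there. Since $\mathbf 1^T\mathbf S\mathbf 1=0$, the standard perturbation formulas give
$$\phi(\varepsilon)=1+\frac{v_1-v_2}{m}\varepsilon^2+\mathcal O(\varepsilon^3),\qquad\mathbf P(\varepsilon)_{ii}=\frac{1+2\varepsilon v_i}{m}+\mathcal O(\varepsilon^2).$$
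By the intermediate value theorem, $\phi(-\alpha a)=\phi(\alpha/8)$ for some $a\in[\frac1{16},\frac14]$. The top eigenvalue of $\mathbf A_0$ is $1-3\alpha+\mathcal O(\alpha^2)$. All three matrices are positive definite for small $\alpha$, so the claims about their norms follow.

Write $\mathbf A_\pm=\lambda(\mathbf P_\pm+\mathbf N_\pm)$, where $\mathbf P_\pm$ are the top projectors. Then $\mathbf P_\pm\preceq\lambda^{-2t}\mathbf A_\pm^{2t}\preceq\mathbf I$, which gives (3). With $\kappa=(1+\lambda_2)/2$, we have $\|\mathbf N_\pm\|\le\kappa$ and $\|\mathbf N_+-\mathbf N_-\|\le C\alpha$. Thus, for $t\ge1$,
$$\|\mathbf N_+^{2t}-\mathbf N_-^{2t}\|\le2t\kappa^{2t-1}C\alpha\le C_1\alpha\kappa^t.$$
Also $s_i(\mathbf P_+-\mathbf P_-)_{ii}\ge c_1\alpha$ for $i=1,2$, because $v_1>0>v_2$. This proves (4) for $t\ge1$. For $t=0$, it holds because $c_1\le C_1$. ∎

## III. Method and Main Results

We study the algorithm of [9] with Gaussian perturbations, as in [10]. We also allow the variance to follow any deterministic schedule.

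> **Algorithm 1 (NDGD).** Fix $\alpha>0$ and $\sigma_0,\sigma_1,\ldots\ge0$. Set $\hat{\mathbf x}_i^0=\mathbf 0$. For $k=0,1,\dots$, each agent $i$ independently draws $\xi_i^k\sim\mathcal N(\mathbf 0,\sigma_k^2\mathbf I_n)$ and sets
> $$\hat{\mathbf x}_i^{k+1}=\sum_j\mathbf W_{ij}\hat{\mathbf x}_j^k-\alpha\big(\nabla f_i(\hat{\mathbf x}_i^k)+\xi_i^k\big).$$

The first theorem is the main lower bound. By (2), an agent in $\mathcal C$ has made no progress from the saddle point.

**Theorem 3.1.** Let Assumption 2.1 hold. There are $L,\rho,B,\alpha_0,c,n_0>0$, depending only on $\mathbf W$, with the following property. For every odd $n\ge3$ and every $\alpha\in(0,\alpha_0]$, there are local objectives satisfying Assumptions 2.2 and 2.3, with $f=mg$ and all $\nabla f_i(\mathbf 0)=\mathbf 0$, such that for every schedule $(\sigma_k)$:

1. For every $K\ge1$,
$$\mathbb P\big[\hat{\mathbf x}_i^k\in\mathcal C\text{ for all }i\text{ and all }k\le K\big]\ge1-6mKe^{-c\alpha^2n}.$$
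2. If $n\ge n_0$, then with probability at least $1-1/n$, all agents remain in $\mathcal C$ for all $k\le\sqrt n$.

Even dimensions are covered by adding a decoupled quadratic coordinate. The second theorem concerns small noise.

**Theorem 3.2.** Let Assumption 2.1 hold. There are $L,\rho,B,\alpha_0,c>0$, depending only on $\mathbf W$, with the following property. For every $n\ge2$ and every $\alpha\in(0,\alpha_0]$, there are local objectives satisfying Assumptions 2.2 and 2.3, with $f=mg$, such that for every constant schedule $\sigma_k=\sigma>0$ and every $K\ge1$,
$$\mathbb P\big[|y(\hat{\mathbf x}_i^k)|\le\alpha\text{ for all }i\text{ and all }k\le K\big]\ge1-4mKe^{-c\alpha/\sigma^2}.$$
Moreover, $Q_\alpha$ has a local minimizer, with positive definite Hessian, at which every agent has $y=0$. The $f_i$ can be chosen either independent of $\alpha$, or smooth with $\mathcal O(1/\alpha)$-Lipschitz Hessians.

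The third theorem is the matching guarantee.

**Theorem 3.3.** Let Assumptions 2.1–2.3 hold, and let $\epsilon,\zeta\in(0,1)$. There is $\alpha_1>0$, depending only on $\mathbf W,L,\rho,B,\epsilon,\zeta$, with the following property. Let $0<\alpha\le\alpha_1$, $\ell=\log(1/\alpha)$ and $\sigma_k=\sigma$, where
$$\alpha\,\ell^{16}\le\sigma^2\le\frac1{\alpha n\,\ell^5}. \tag{5}$$
Let $K=\lceil\ell^5/\alpha\rceil$, and draw $k$ independently and uniformly from $\{0,\dots,K-1\}$. With probability at least $1-\zeta$, the points $\hat{\mathbf x}_1^k,\dots,\hat{\mathbf x}_m^k$ are all $\epsilon$-second-order stationary and lie within $\epsilon$ of each other.

**Remark 1.** For large $n$, the interval (5) is non-empty at $\alpha=n^{-1/2}\log^{-11}n$, and then $K=\mathcal O(\sqrt n\log^{16}n)$. Together with Theorem 3.1, this shows that the best worst-case iteration count over step-sizes $\alpha\le\alpha_0$ and variance schedules is $\tilde\Theta(\sqrt n)$. On the same function $mg$, centralized perturbed gradient descent needs only polylogarithmically many iterations [5].

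**Remark 2.** Neither end of (5) can be relaxed by more than logarithmic factors. The lower end is forced by Theorem 3.2. For the upper end, take $f_i=\frac12\|\mathbf x\|^2$. After $1/\alpha$ steps, every iterate is an isotropic Gaussian with second moment at least $c\alpha\sigma^2n$. At the best step-size, $\sigma^2=\tilde\Theta(n^{-1/2})$, which is well above the cap of order $1/n$ in [9, Theorem 3.1].

**Remark 3.** Theorem 3.1 covers annealing and isolated bursts of noise. Taking $\sigma_k=0$ for $k\ge1$ covers noiseless **DGD** from an isotropic Gaussian initial state centered at the saddle point.

**Remark 4.** Theorem 2.1 of [9] places the local minimizers of $Q_\alpha$ near those of $f$ once $\alpha$ is below a threshold. By Theorem 3.2, this conclusion fails for every small $\alpha$ if only the sum has a Lipschitz Hessian. The smooth version of the example satisfies Assumptions 2.1–2.5 of [9]. It shows that the threshold can be as small as $\mathcal O(1/L_F^H)$, where $L_F^H$ is the local Hessian constant, even when $f$ is fixed.

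The closest earlier result that we know is due to Hong, Zeng, Zhang and Sun [11]. They show that decentralized methods can diverge when only the sum has a Lipschitz *gradient*. Here the local gradients are Lipschitz, and the failure concerns saddle points. Yin, Chen, Ramchandran and Bartlett [12] observed that bounded adversarial gradient errors can create a false minimum at a saddle point, and Theorem 3.2 realizes that effect with honest agents. Such a trap has a fixed width, so a large enough perturbation defeats it. The trap in Theorem 3.1 widens in proportion to the perturbation.

## IV. Proofs of the Main Results

For the lower bounds, we compare **NDGD** with a stable linear system. For the upper bound, we compare it with centralized perturbed gradient descent. Throughout, $\alpha$ is below a sufficiently small constant.

### A. Proof of Theorem 3.1

**Step 1: the objectives.** Let $n=2d+1$ and $\mathbf z=(\mathbf z_+,\mathbf z_-)\in\mathbb R^d\times\mathbb R^d$. With $a$ from Lemma 2.3, define
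$$w(\mathbf x)=\frac{\|\mathbf z_+\|^2-\|\mathbf z_-\|^2}{\|\mathbf x\|},\qquad w(\mathbf 0)=0,\qquad\Psi(\mathbf x)=\Phi_0(y,w(\mathbf x)),$$
$$f_i=g+s_i\Big(-\tfrac1{16}\|\mathbf z_+\|^2+\tfrac a2\|\mathbf z_-\|^2+\Psi\Big). \tag{6}$$
Then $f=mg$. Since $|w|\le\|\mathbf x\|$, Lemmas 2.1 and 2.2 give $f_i\ge(\|\mathbf x\|^2-1)/8$, $f_i(\mathbf 0)=0$ and $\nabla f_i(\mathbf 0)=\mathbf 0$.

Away from the origin, $\|\nabla w\|\le3$ and $\|\nabla^2w\|\le C/\|\mathbf x\|$. By Lemma 2.2, $\|\nabla\Psi\|\le C|y|$, and the local Lipschitz constant of $\nabla\Psi$ is at most $C+C|y|/\|\mathbf x\|\le2C$. As $\nabla\Psi$ is continuous at the origin, it is globally Lipschitz. Assumptions 2.2 and 2.3 therefore hold with constants depending only on $m$.

Let $\mathcal A$ act across the agents as $\mathbf A_0$ on the coordinate $y$, and as $\mathbf A_\pm$ on each coordinate of $\mathbf z_\pm$. Then $\|\mathcal A\|=\lambda$. When all agents are in $\mathcal C$, the update is
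$$\hat{\mathbf x}^{k+1}=\mathcal A\hat{\mathbf x}^k-\alpha\xi^k-\alpha\mathbf b^k, \tag{7}$$
where $\mathbf b_i^k=s_i\nabla\Psi(\hat{\mathbf x}_i^k)-(2ms_i^2\,y(\hat{\mathbf x}_i^k),\mathbf 0)$. We have $\|\mathbf b^k\|\le C\max_i|y(\hat{\mathbf x}_i^k)|$. By Lemma 2.2, $\mathbf b^k=\mathbf 0$ whenever
$$s_iw(\hat{\mathbf x}_i^k)>0\quad\text{and}\quad s_iw(\hat{\mathbf x}_i^k)\ge3m|y(\hat{\mathbf x}_i^k)|\qquad(i=1,2). \tag{8}$$

**Step 2: the linear system.** The state stays at $\mathbf 0$ until noise is first added, so we may assume $\sigma_0>0$. Let $\hat{\mathbf u}^0=\mathbf 0$ and $\hat{\mathbf u}^{k+1}=\mathcal A\hat{\mathbf u}^k-\alpha\xi^k$. For $k\ge1$, put
$$V_k=\alpha^2\sum_{t<k}\sigma_{k-1-t}^2\lambda^{2t},\qquad V_{i,k}^\pm=\alpha^2\sum_{t<k}\sigma_{k-1-t}^2(\mathbf A_\pm^{2t})_{ii},\qquad r_k=\sqrt{dV_k}.$$
Then $\mathbf z_\pm(\hat{\mathbf u}_i^k)\sim\mathcal N(\mathbf 0,V_{i,k}^\pm\mathbf I_d)$, and $V_k/(2m)\le V^\pm_{i,k}\le V_k$ by (3). Also $y(\hat{\mathbf u}_i^k)$ is a centered Gaussian with variance at most $V_k$.

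For $\omega\in(0,1)$, let $\mathcal E_\omega$ be the event that, for all $i$ and $1\le k\le K$,
$$|y(\hat{\mathbf u}_i^k)|\le\omega r_k,\qquad\big|\|\mathbf z_\pm(\hat{\mathbf u}_i^k)\|^2-dV_{i,k}^\pm\big|\le\omega r_k^2.$$
The Gaussian and chi-square tail bounds give
$$\mathbb P[\mathcal E_\omega]\ge1-6mKe^{-d\omega^2/8}. \tag{9}$$

Let $D_k=\|\hat{\mathbf x}^k-\hat{\mathbf u}^k\|/r_k$, so that $D_1=0$. On $\mathcal E_\omega$, the condition $\omega+D_j\le1/(16m)$ implies, for all $i$,
$$\frac{r_j}{2\sqrt m}\le\|\hat{\mathbf x}_i^j\|\le2r_j,\qquad\|\hat{\mathbf u}_i^j\|\le2r_j,\qquad|y(\hat{\mathbf x}_i^j)|\le(\omega+D_j)r_j. \tag{10}$$
In particular, all agents are in $\mathcal C$ at time $j$.

Put $U_k=\lambda^{-2k}V_k$, with $U_k=0$ for $k\le0$. This sequence is non-decreasing. If $\omega+D_j\le1/(16m)$ for all $1\le j\le k$, then unrolling (7) gives
$$D_{k+1}\le C\alpha\sum_{1\le j\le k,\ \mathbf b^j\ne\mathbf 0}(\omega+D_j)\sqrt{U_j/U_{k+1}}. \tag{11}$$

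**Step 3: settled and fresh times.** Noise needs a few iterations to separate the agents. Fix an integer $t_0\ge1$ with $C_1\kappa^{t_0}\le c_1/2$, and put $\delta=c_1/(2c_1+4C_1)$. Call a time $j\ge1$ *settled* if $U_{j-t_0}\ge(1-\delta)U_j$, and *fresh* otherwise.

At a settled time, the terms with $t<t_0$ make up at most a fraction $\delta$ of $V_j$. Hence (4) gives, for $i=1,2$,
$$s_i(V_{i,j}^+-V_{i,j}^-)\ge\alpha V_j\Big(\frac{c_1}2(1-\delta)-C_1\delta\Big)=\frac{c_1}4\alpha V_j. \tag{12}$$
If $j'<j$ are fresh and congruent modulo $t_0$, then $U_{j'}\le U_{j-t_0}<(1-\delta)U_j$. Summing a geometric series in each residue class shows that, for every schedule,
$$\sum_{j\le k,\ j\text{ fresh}}\sqrt{U_j/U_{k+1}}\le\frac{t_0}{1-\sqrt{1-\delta}}. \tag{13}$$

**Step 4: proof of 1).** Take $\omega=c_1\alpha/(60m)$ and work on $\mathcal E_\omega$. We show by induction that $D_k\le\omega$ for all $k\le K$. Suppose that this holds up to time $k$, and let $j\le k$ be settled.

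By (10), the value of $\|\mathbf z_+\|^2-\|\mathbf z_-\|^2$ at $\hat{\mathbf x}_i^j$ differs from its value at $\hat{\mathbf u}_i^j$ by at most $4\omega r_j^2$. The latter differs from $d(V_{i,j}^+-V_{i,j}^-)$ by at most $2\omega r_j^2$. So (12) gives, for $i=1,2$,
$$s_iw(\hat{\mathbf x}_i^j)\ge\frac{(15m-6)\,\omega r_j^2}{2r_j}\ge6m\omega r_j\ge3m|y(\hat{\mathbf x}_i^j)|.$$
Thus (8) holds and $\mathbf b^j=\mathbf 0$.

Only fresh times remain in (11), and (13) gives $D_{k+1}\le C\alpha\omega\le\omega$. This completes the induction. Claim 1) now follows from (9) and (10).

**Step 5: proof of 2).** Let $K=\lfloor\sqrt n\rfloor$. If $c\alpha^2n\ge2\log n$, with $c$ from claim 1), that claim suffices for large $n$. Otherwise $\alpha K\le C\sqrt{\log n}$, and we take $\omega=n^{-1/4}$. Bound each square root in (11) by one. For large $n$, induction on $\mathcal E_\omega$ gives
$$\omega+D_k\le\omega(1+C\alpha)^k\le n^{-1/4}e^{C\sqrt{\log n}}\le\frac1{16m}\qquad(k\le K).$$
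So all agents stay in $\mathcal C$. By (9), the failure probability is below $1/n$ for large $n$. ∎

### B. Proof of Theorem 3.2

Here a linear term separates the agents. Let $z_1$ be the first coordinate of $\mathbf z$, let $\beta$ be either $0$ or $\alpha/(24m^2)$, and put
$$f_i=g+s_i\big(\Phi_\beta(y,z_1)-z_1\big).$$
Lemmas 2.1 and 2.2 give the stated regularity, and also $f_i\ge\frac14\|\mathbf x\|^2-\|\mathbf x\|-\frac18$.

Let $\mathbf y,\mathbf w\in\mathbb R^m$ collect the agents' coordinates $y$ and $z_1$. Consider the region where $|y_i|\le\frac14$ for all $i$, and where $s_iw_i$ is positive and at least $3m\sqrt{y_i^2+\beta^2}$ for $i=1,2$. In this region, and also at the origin, the update is
$$\mathbf y^{k+1}=\mathbf A_0\mathbf y^k-\alpha\xi_y^k,\qquad\mathbf w^{k+1}=(\mathbf W-\alpha\mathbf I)\mathbf w^k+\alpha\mathbf s-\alpha\xi_w^k. \tag{14}$$
Run this linear system from the origin. Both matrices have norm at most $1-\alpha$, so every entry is Gaussian with variance at most $\alpha\sigma^2$. The means are $\mathbf 0$ and $\boldsymbol\mu^k=\alpha\sum_{t<k}(\mathbf W-\alpha\mathbf I)^t\mathbf s$.

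A random walk with transition matrix $\mathbf W$ needs at least one step to go from agent 2 to agent 1. Counting its visits to agent 1 gives $\sum_{t<k}(\mathbf W^t)_{21}\le\sum_{t<k-1}(\mathbf W^t)_{11}$. Hence, for $k\ge1$,
$$\sum_{t<k}(\mathbf W^t\mathbf s)_1\ge(\mathbf W^{k-1})_{11}\ge1/m.$$
Since $\mathbf s\perp\mathbf 1$, replacing $\mathbf W$ by $\mathbf W-\alpha\mathbf I$ changes this sum by at most $C\alpha$. The same argument applies to agent 2. Thus $s_i\mu_i^k\ge\alpha/(2m)$ for $i=1,2$ and all $k\ge1$.

With probability at least $1-4mKe^{-c\alpha/\sigma^2}$, all entries stay within $\alpha/(24m^2)$ of their means up to time $K$. On this event, for $i=1,2$ and $1\le k\le K$,
$$s_iw_i^k\ge\frac{\alpha}{4m}\ge3m\sqrt{(y_i^k)^2+\beta^2}.$$
By induction, **NDGD** agrees with (14) up to time $K$, which proves the probability bound.

Finally, take $\mathbf w=\lim_k\boldsymbol\mu^k$ and set all other coordinates to zero. This is a fixed point of **DGD** in the interior of the region. Near it, the update is affine with a symmetric matrix $\mathbf I-\alpha\nabla^2Q_\alpha$ of norm less than one. Hence $\nabla Q_\alpha=\mathbf 0$ and $\nabla^2Q_\alpha\succ0$ there. ∎

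### C. Proof of Theorem 3.3

Constants may now depend on $\mathbf W,L,\rho,B,\epsilon,\zeta$. Put $\bar f=f/m$, $\tau=\alpha K\le2\ell^5$ and $\nu=\alpha\sigma^2n\le\ell^{-5}$. Let $\mathcal F_k$ be generated by $\xi^0,\dots,\xi^{k-1}$. The average satisfies
$$\bar{\mathbf x}^{k+1}=\bar{\mathbf x}^k-\alpha\big(\nabla\bar f(\bar{\mathbf x}^k)+\mathbf e^k+\bar\xi^k\big),\qquad\mathbf e^k=\frac1m\sum_i\big(\nabla f_i(\hat{\mathbf x}_i^k)-\nabla f_i(\bar{\mathbf x}^k)\big).$$
Bounding each error $\mathbf e^k$ by its norm would only handle step-sizes of order $1/n$. To reach $n^{-1/2}$, we show that the errors cancel over time.

We use one standard fact twice. Suppose that a recursion is driven by independent $\mathcal N(\mathbf 0,v\mathbf I)$ increments, and that drifts $\mathbf b^k$ determined by the past are added to it. By the chain rule and convexity of relative entropy, the laws of the paths satisfy
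$$\mathrm{KL}(\text{with drifts}\,\|\,\text{without})\le\sum_k\frac{\mathbb E\|\mathbf b^k\|^2}{2v}. \tag{15}$$

Let $\Pi$ be the projector that subtracts the network average. Then $\|\hat{\mathbf W}^t\Pi\|\le\lambda_2^t$, and
$$\Pi\hat{\mathbf x}^k=-\alpha\sum_{t<k}\hat{\mathbf W}^t\Pi\big(\nabla F(\hat{\mathbf x}^{k-1-t})+\xi^{k-1-t}\big). \tag{16}$$

**Lemma 4.1.** For $k\le K$, we have $\|\nabla F(\hat{\mathbf x}^k)\|_{L^2}\le C$ and $\|\Pi\hat{\mathbf x}^k\|_{L^2}+\|\mathbf e^k\|_{L^2}\le C(\alpha+\sqrt{\alpha\nu})$.

*Proof:* Let $\Gamma=\max_{k\le K}\|\nabla F(\hat{\mathbf x}^k)\|_{L^2}$, which is finite. By (16), both $\Pi\hat{\mathbf x}^k$ and $\mathbf e^k$ have $L^2$ norm at most $C(\alpha\Gamma+\sqrt{\alpha\nu})$. For $\alpha L\le1$, smoothness gives
$$\mathbb E\bar f(\bar{\mathbf x}^{k+1})\le\mathbb E\Big[\bar f(\bar{\mathbf x}^k)-\frac\alpha2\|\nabla\bar f(\bar{\mathbf x}^k)\|^2+\frac\alpha2\|\mathbf e^k\|^2\Big]+\frac{L\alpha\nu}2. \tag{17}$$
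Hence $\mathbb Ef(\bar{\mathbf x}^k)\le f(\mathbf 0)+C\tau(\alpha^2\Gamma^2+\nu)$.

Apply $\|\nabla f_i\|^2\le2L(f_i-\min f_i)$ at $\bar{\mathbf x}^k$, and use the bound on $\Pi\hat{\mathbf x}^k$. This yields $\Gamma^2\le C(B+\tau\nu+\tau\alpha^2\Gamma^2)$. Since $\tau\nu\le2$ and $\tau\alpha^2\to0$ as $\alpha\to0$, we obtain $\Gamma\le C$. ∎

Intuitively, after $j$ steps the law of the average is so spread out that a little more noise hardly changes it. The next proof combines the shift coupling of [13], [14] with the heat-flow estimate of [15].

**Lemma 4.2.** Let $Y$ be the network average after $j$ steps from any deterministic state, where $1\le j\le1/(\alpha L)$. Let $Z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ be independent of $Y$. For all $v\ge0$ and all $i$,
$$\big\|\mathbb E[\nabla f_i(Y+\sqrt vZ)-\nabla f_i(Y)]\big\|\le\frac{Lv}{\alpha\sigma}\sqrt{\frac{2mn}j}.$$

*Proof:* Fix $\mathbf a\in\mathbb R^n$, and shift every agent by $(l/j)\mathbf a$ at time $l\le j$. The shifted process obeys the **NDGD** recursion with an added drift. Its norm at each agent is at most $\|\mathbf a\|/j+\alpha L\|\mathbf a\|\le2\|\mathbf a\|/j$. By (15) and data processing,
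$$\mathrm{KL}(Y+\mathbf a\,\|\,Y)\le\frac{2m\|\mathbf a\|^2}{j\alpha^2\sigma^2}.$$

For $t>0$, let $p_t$ be the density of $Y+\sqrt tZ$. Relative entropy decreases under convolution and dominates the squared Hellinger distance. So the same bound holds for $\int(\sqrt{p_t(\cdot-\mathbf a)}-\sqrt{p_t})^2$. Let $\mathbf a\to\mathbf 0$ along each coordinate axis, and apply Fatou's lemma. With Cauchy–Schwarz, this gives
$$\Big(\int\|\nabla p_t\|\Big)^2\le\int\frac{\|\nabla p_t\|^2}{p_t}\le\frac{8mn}{j\alpha^2\sigma^2}.$$

For an $L$-Lipschitz function $\psi$, the heat equation gives $\frac d{dt}\int\psi p_t=-\frac12\int\nabla\psi\cdot\nabla p_t$. Integrate over $t\in(0,v)$, taking $\psi$ to be the component of $\nabla f_i$ along any unit vector. ∎

We now add up the errors, using the dyadic argument of Peligrad and Utev [16].

**Lemma 4.3.** For $k\le K$, we have $\|\sum_{t<k}\mathbf e^t\|_{L^2}\le C\tau$.

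*Proof:* Choose an integer $1\le h\le C\ell$ with $\lambda_2^h\le\alpha$. We first show that, for $0\le j\le1/(\alpha L)$ and $t+j\le K$,
$$\big\|\mathbb E[\mathbf e^{t+j}\mid\mathcal F_t]\big\|_{L^2}\le C\alpha+C\sqrt{\frac{h\alpha\nu}{j+1}}. \tag{18}$$
For $j\le h$, this follows from Lemma 4.1. For $j>h$, put $k=t+j$ and
$$\boldsymbol\eta=-\alpha\sum_{l<h}\hat{\mathbf W}^l\Pi\xi^{k-1-l}.$$
By (16) and Lemma 4.1, $\|\Pi\hat{\mathbf x}^k-\boldsymbol\eta\|_{L^2}\le C\alpha$. Each $\boldsymbol\eta_i$ is $\mathcal N(\mathbf 0,v_i\mathbf I_n)$, with $v_i\le C\alpha^2\sigma^2$.

Rerun the algorithm with $\Pi\xi^{k-h},\dots,\Pi\xi^{k-1}$ replaced by independent copies, keeping the averages $\bar\xi^l$. Let $Y$ be the new average at time $k$. The Gaussian vectors $\bar\xi^l$ and $\Pi\xi^l$ are independent. So, given $\mathcal F_t$, the vector $Y$ has the law described in Lemma 4.2 and is independent of $\boldsymbol\eta$.

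Each update is $(1+\alpha L)$-Lipschitz, so the two runs stay within $Ch\sqrt{\alpha\nu}$ of each other in $L^2$. Their averages differ only through the gradient terms. Hence
$$\|Y-\bar{\mathbf x}^k\|_{L^2}\le C\alpha h^2\sqrt{\alpha\nu}\le C\alpha.$$
It follows that $\mathbf e^k$ is within $C\alpha$, in $L^2$, of $\frac1m\sum_i(\nabla f_i(Y+\boldsymbol\eta_i)-\nabla f_i(Y))$. By Lemma 4.2, the conditional mean of the latter has norm at most $C\alpha\sigma\sqrt{n/j}=C\sqrt{\alpha\nu/j}$. This proves (18).

Let $M_J$ be the largest $L^2$ norm of a sum of $J$ consecutive errors with indices at most $K$. Split a block of length $2J\le1/(\alpha L)$ into halves, and condition on the start of the second half. By (18), the conditional mean of the second half has $L^2$ norm at most $b_J=C\alpha J+C\sqrt{h\alpha\nu J}$. Therefore $M_{2J}^2\le2M_J^2+2M_Jb_J$, and
$$\frac{M_{2J}}{\sqrt{2J}}\le\frac{M_J}{\sqrt J}+\frac{b_J}{2\sqrt J}.$$
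There are at most $C\ell$ dyadic scales, $M_1\le C\sqrt\alpha$, and $\ell\sqrt{h\nu}\le C$. Summing gives $M_J\le C\sqrt{\alpha J}$ for every power of two $J\le1/(\alpha L)$.

Finally, $\{0,\dots,k-1\}$ splits into at most $C\tau$ blocks of the largest such length, and at most one block of each smaller length. The triangle inequality completes the proof. ∎

The last lemma adapts the coupling argument of Jin et al. [5] to our range of parameters.

**Lemma 4.4.** Let $Y^0=\mathbf 0$ and $Y^{k+1}=Y^k-\alpha(\nabla\bar f(Y^k)+\bar\xi^k)$. For $k$ uniform in $\{0,\dots,K-1\}$, the point $Y^k$ is $\frac\epsilon2$-second-order stationary for $f$ with probability at least $1-C/\ell$.

*Proof:* Put $\gamma=\epsilon/(2m)$. Inequality (17) without the error term gives
$$\alpha\sum_{k<2K}\mathbb E\|\nabla\bar f(Y^k)\|^2\le2B+2L\tau\nu\le C. \tag{19}$$
So $\|\nabla\bar f(Y^k)\|>\gamma$ has probability at most $C/\tau$ for uniform $k$.

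Let $N=\lceil4\ell/(\gamma\alpha)\rceil\le K$ and $R=1/(3\rho\alpha N)$. Condition on $Y^k$, and suppose that $\mathbf H=\nabla^2\bar f(Y^k)$ has an eigenvalue below $-\gamma$. Then $\Lambda=\|\mathbf I-\alpha\mathbf H\|\ge1+\alpha\gamma$. Start a second run from $Y^k$, with $\bar\xi^k$ shifted by $\sigma/(2\sqrt m)$ along a bottom eigenvector of $\mathbf H$. The laws of the two runs differ by at most $\frac15$ in total variation.

Suppose that both runs stay within $R$ of $Y^k$ for $N$ steps. Their difference obeys $\mathbf d_{l+1}=(\mathbf I-\alpha\mathbf H_l)\mathbf d_l$, with $\|\mathbf H_l-\mathbf H\|\le\rho R$. Hence
$$\|\mathbf d_N-\Lambda^{N-1}\mathbf d_1\|\le\big((\Lambda+\alpha\rho R)^{N-1}-\Lambda^{N-1}\big)\|\mathbf d_1\|\le\tfrac12\Lambda^{N-1}\|\mathbf d_1\|.$$
But $\Lambda^{N-1}\ge c\alpha^{-2}$ and $\|\mathbf d_1\|\ge c\alpha^{3/2}$. So $\|\mathbf d_N\|>2R$, a contradiction. The original run therefore leaves the ball with probability at least $\frac25$.

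By Doob's inequality, its accumulated noise exceeds $R/2$ during these steps with probability at most $4\alpha N\nu/R^2\le C\ell^3\nu\le\frac15$. So, with probability at least $\frac15$, the gradient steps have total length at least $R/2$. In that case, Cauchy–Schwarz gives
$$\alpha\sum_{l=k}^{k+N-1}\|\nabla\bar f(Y^l)\|^2\ge\frac{R^2}{4\alpha N}\ge c\ell^{-3}.$$
Take expectations and sum over $k<K$. Each term of (19) is counted at most $N$ times. Thus, for uniform $k$, an eigenvalue below $-\gamma$ occurs with probability at most $C\ell^3N/K\le C/\ell$. ∎

**Main proof.** Define $X^k=\bar{\mathbf x}^k+\alpha\sum_{t<k}\mathbf e^t$. Then
$$X^{k+1}=X^k-\alpha\big(\nabla\bar f(\bar{\mathbf x}^k)+\bar\xi^k\big).$$
This is the recursion of Lemma 4.4 with the added drift $\alpha(\nabla\bar f(X^k)-\nabla\bar f(\bar{\mathbf x}^k))$. By Lemma 4.3, the drift has $L^2$ norm at most $C\alpha^2\tau$. The noise increments have covariance $(\alpha^2\sigma^2/m)\mathbf I_n$. So (15) and (5) give
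$$\mathrm{KL}\big((X^k)_{k\le K}\,\|\,(Y^k)_{k\le K}\big)\le\frac{C\tau^3\alpha}{\sigma^2}\le\frac C\ell.$$
By Pinsker's inequality and Lemma 4.4, for uniform $k$ the point $X^k$ is $\frac\epsilon2$-second-order stationary with probability at least $1-C/\sqrt\ell$.

Lemmas 4.1 and 4.3 also give $\|\hat{\mathbf x}_i^k-X^k\|_{L^2}\le C\sqrt\alpha$. Hence, with probability at least $1-C\alpha$, every agent is within $\epsilon/(2(1+mL+\rho))$ of $X^k$. The gradient and Hessian of $f$ are Lipschitz with constants $mL$ and $\rho$, so the conclusion holds on the intersection of these two events. Choosing $\alpha_1$ small makes the total failure probability at most $\zeta$. ∎

## V. A Two-Agent Example

The mechanism of Theorem 3.1 can be computed by hand for
$$\mathbf W=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}.$$
With $a=\frac18$, swapping the agents exchanges $\mathbf A_+$ and $\mathbf A_-$. So one pair of objectives (6) serves for every small step-size. The top projectors satisfy
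$$(\mathbf P_\pm)_{11}=(\mathbf P_\mp)_{22}=\frac12\Big(1\pm\frac\alpha{\sqrt{4+\alpha^2}}\Big).$$

Once the noise has passed into these modes, $w/\|\mathbf x\|$ is about $\alpha/2$ at agent 1 and $-\alpha/2$ at agent 2. Its fluctuations, and the ratio $|y|/\|\mathbf x\|$, are of order at most $n^{-1/2}$. None of these ratios changes when the noise is rescaled.

Condition (8) therefore holds with high probability when $\alpha\sqrt n$ is large. Each agent then sees curvature $+3$ in the direction $y$ at its own iterate, although the two curvatures add up to $-2$ when both are evaluated at either iterate.

## VI. Conclusion

The Lipschitz Hessian assumption behind **NDGD** can be moved from the local objectives to their sum, at the cost of $\tilde\Theta(\sqrt n)$ iterations in the worst case. Small step-sizes that are still well above $n^{-1/2}$ admit traps that no prescribed schedule of isotropic Gaussian noise removes. Slightly below $n^{-1/2}$, a constant variance in the range (5) suffices to make a random iterate approximately second-order stationary.

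We have not optimized the logarithmic factors, or the dependence on the network and the accuracy. The lower bounds concern Algorithm 1. They leave open what can be achieved with state-dependent noise, varying step-sizes or gradient tracking.
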